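# Simplifying the Cost Bounds for Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betancourt, Byrne and Girolami bounded the cost of Hamiltonian Monte Carlo, for a general target and a symmetric symplectic integrator of order $k$, between two universal functions of the average acceptance probability. We derive their bounds from the identity $1/x=2-x+(1-x)^2/x$ and the inequalities of Jensen and Cauchy–Schwarz. The argument removes the remainder from the lower bound and reduces that of the upper bound from $\mathcal O(\epsilon^k)$ to $\mathcal O(\epsilon^{2k-1})$. We also identify the scale $\alpha$ in the bounds and determine the sense in which it can be treated as a constant.

---

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) proposes new states by integrating Hamilton's equations numerically and then corrects the integration error with a Metropolis test. Small integrator steps make each proposal expensive, while large steps cause rejections.

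Beskos et al. (2013) balanced these effects for the leapfrog integrator and products of many identical factors, obtaining the target acceptance probability $0.651$. Betancourt, Byrne and Girolami (2014), henceforth BBG, added an upper bound on the cost and treated general targets and integrators. Their main result, Theorem 9, rests on a Lie-derivative comparison of microcanonical measures, scaling laws for all cumulants of the Hamiltonian error, and a Gram–Charlier series with a separate analysis of the cusp in the acceptance probability. Later studies of the acceptance rate work from the symmetry of the Metropolis ratio (Bou-Rabee and Sanz-Serna, 2018; Calvo et al., 2021; Vogrinc and Kendall, 2021; Dobson et al., 2026). Their limit theorems concern product or Gaussian targets, and we know of no second proof of the BBG upper bound.

In this paper we show that the bounds require no approximation to the *distribution* of the Hamiltonian error. The cusp affects the cost at first order only through the average acceptance probability, which is the variable in which the bounds are written. The rest is controlled by a single weighted second moment.

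We first bound the cost at an arbitrary step size, then estimate that moment, and then deduce the theorem. These three steps form the whole proof. We close with two points on which the original statement has to be made precise: its hypotheses must include integrability, and its scale $\alpha$ must vary slightly with the step size if the remainders are to be additive. Counterexamples show that the statement is false otherwise.

## 1. Bounding the Cost of an Accepted Proposal

Let $\Omega$ be the symplectic volume on the space of positions and momenta $(q,p)$. Normalize the Hamiltonian $H$ so that $e^{-H}\Omega$ is a probability measure, with expectation $\mathbb E$. As usual, $H$ is invariant under momentum reversal.

Fix an integration time $\tau$. The proposal $\Psi_\epsilon$ consists of $L=\tau/\epsilon$ steps of a symmetric symplectic integrator of order $k\ge2$, followed by momentum reversal. It is an involution that preserves volume. The Hamiltonian error, the acceptance probability and its average are

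$$
\Delta=H-H\circ\Psi_\epsilon,\qquad A=\min(1,e^{\Delta}),\qquad a=\mathbb E[A].
$$

We assume $a<1$, since otherwise nothing is ever rejected.

From position $q$, an acceptance takes $1/\mathbb E[A\mid q]$ attempts on average. The normalized cost studied by BBG is therefore

$$
c=\frac{\langle C\rangle}{\tau\,C_{\mathrm{iteration}}}
=\frac1\epsilon\,\mathbb E\left[\frac{1}{\mathbb E[A\mid q]}\right].
$$

With $\Phi$ the standard normal distribution function, their bounds involve

$$
z=\Phi^{-1}\!\left(1-\frac a2\right),\qquad
U(a)=\frac a2+e^{4z^2}\Phi(3z),\qquad
\epsilon_\alpha(a)=\left[\sqrt{\frac2\alpha}\;z\right]^{1/k}.
$$

**Lemma 1.** *Let $\delta=\mathbb E[\Delta^2e^{|\Delta|}]$. At every step size,*

$$
\frac1a\;\le\;\epsilon c\;\le\;\mathbb E\left[\frac1A\right]\;\le\;\frac1a+\delta\;\le\;U(a)+\delta. \tag{1}
$$

*Proof.* The first two inequalities, due to Beskos et al. and BBG respectively, are Jensen's inequality for the outer and the inner expectation in $c$.

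For the third, use $0\le 1-A\le|\Delta|$ and $1/A\le e^{|\Delta|}$ to get

$$
\frac1A=2-A+\frac{(1-A)^2}{A}\le 2-A+\Delta^2e^{|\Delta|}. \tag{2}
$$

Take expectations and note that $2-a\le1/a$.

For the fourth, let $Z\sim\mathcal N(-2z^2,4z^2)$ and $B=\min(1,e^Z)$. Completing the square gives

$$
\mathbb E[e^{tZ};\,Z<0]=e^{2t(t-1)z^2}\,\Phi\big((1-2t)z\big).
$$

The cases $t=0,1,-1$ give $\mathbb E[B]=2\Phi(-z)=a$ and $\mathbb E[1/B]=U(a)$, the integrals found in Roberts et al. (1997) and BBG. Jensen's inequality now yields $U(a)\ge1/a$. ∎

## 2. Controlling the Hamiltonian Error

It remains to show that $\delta=\mathcal O(\epsilon^{2k})$ as $\epsilon\to0$.

### 2.1 Stability and Asymptotic Error

BBG assume that the integrator is topologically stable and that its asymptotic error is negligible, without quantifying either condition. In their proofs this means that a modified Hamiltonian $\widetilde H=H+\epsilon^kG+\mathcal O(\epsilon^{k+2})$ is conserved by $\Psi_\epsilon$, and that this expansion can be integrated, both in powers and inside exponentials.

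We make this explicit. For functions on phase space, $X=\mathcal O(\epsilon^j)$ will mean that

$$
\limsup_{\epsilon\to0}\;\epsilon^{-j}\,\mathbb E\big[|X|^m\big]^{1/m}<\infty
\quad\text{for every } 1\le m<\infty .
$$

Such orders multiply, by Cauchy–Schwarz. Our hypothesis is that for some $\widetilde H=\widetilde H_\epsilon$, the perturbation $g=\widetilde H-H$ and the asymptotic error $s=\widetilde H\circ\Psi_\epsilon-\widetilde H$ satisfy

$$
g=\mathcal O(\epsilon^k),\qquad s=\mathcal O(\epsilon^k),\qquad e^{|g|+|s|}=\mathcal O(1). \tag{H1}
$$

BBG work in the special case $s=0$. We need no assumption on the level sets and no ergodicity. Appendix A.1 verifies (H1) for the leapfrog integrator and every potential with bounded second and third derivatives.

The leading coefficient $G$ is needed only to identify the limit of $\alpha$. Let $\Psi_0$ be the proposal built from the exact flow. For that purpose we add the expansions used in BBG's Appendix A.3:

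$$
g=\epsilon^kG+\mathcal O(\epsilon^{k+2}),\qquad s=\mathcal O(\epsilon^{k+2}),\qquad
G\circ\Psi_\epsilon=G\circ\Psi_0+\mathcal O(\epsilon^2). \tag{H2}
$$

We then write $D=G\circ\Psi_0-G$. Since $\Psi_0$ preserves $e^{-H}\Omega$, we have $\mathbb E[D]=0$.

### 2.2 The Size of the Error

**Lemma 2.** *Under* (H1), *$\Delta=\mathcal O(\epsilon^k)$ and $e^{|\Delta|}=\mathcal O(1)$, so that $\delta=\mathcal O(\epsilon^{2k})$. If* (H2) *also holds, then $\Delta=\epsilon^kD+\mathcal O(\epsilon^{k+2})$.*

*Proof.* As in BBG, we express the error through the perturbation:

$$
\Delta=g\circ\Psi_\epsilon-g-s .
$$

Every claim follows from this identity once we know that composition with $\Psi_\epsilon$ preserves orders. For $F\ge0$, Cauchy–Schwarz gives

$$
\mathbb E[F\circ\Psi_\epsilon]^2
\le\mathbb E[e^{g+s}]\int\big(F^2e^{-\widetilde H}\big)\circ\Psi_\epsilon\;\Omega
=\mathbb E[e^{g+s}]\;\mathbb E[F^2e^{-g}],
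$$

where the equality is preservation of volume. Taking $F=|X|^m$ and using (H1) shows that $X=\mathcal O(\epsilon^j)$ implies $X\circ\Psi_\epsilon=\mathcal O(\epsilon^j)$. Apply this to $X=g$, to $X=e^{|g|}$ and, under (H2), to $X=g-\epsilon^kG$. ∎

## 3. Recovering the Step Size Optimization Criterion

Theorem 9 of BBG asserts that, for some $\alpha$,

$$
\frac{1}{\epsilon_\alpha(a)\,a}+\mathcal O(\epsilon^k)\;\le\;c\;\le\;\frac{U(a)}{\epsilon_\alpha(a)}+\mathcal O(\epsilon^k). \tag{3}
$$

Their proof identifies $\epsilon_\alpha(a)$ with the step size $\epsilon$. This amounts to taking

$$
\alpha=\alpha_\epsilon:=2z^2/\epsilon^{2k}.
$$

Part (i) below is (3) with smaller remainders. Parts (ii) and (iii) describe what happens when $\alpha$ is held fixed.

**Theorem 3.** *Assume* (H1).

**(i)** *The scale $\alpha=\alpha_\epsilon$ is positive and bounded as $\epsilon\to0$, and*

$$
\frac{1}{\epsilon_\alpha(a)\,a}\;\le\;c\;\le\;\frac{U(a)}{\epsilon_\alpha(a)}+\mathcal O(\epsilon^{2k-1}).
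$$

*Assume in addition* (H2) *and that the constant $\alpha_0=\frac\pi4\,\mathbb E[|D|]^2$ is nonzero.*

**(ii)** *We have $\alpha_\epsilon=\alpha_0+\mathcal O(\epsilon^2)$, and*

$$
\frac{1+\mathcal O(\epsilon^2)}{\epsilon_{\alpha_0}(a)\,a}\;\le\;c\;\le\;\frac{U(a)\,\big(1+\mathcal O(\epsilon^2)\big)}{\epsilon_{\alpha_0}(a)} .
$$

**(iii)** *The Gaussian prediction $\hat a=2\Phi\big(-\sqrt{\alpha_0/2}\;\epsilon^k\big)$ satisfies $a=\hat a+\mathcal O(\epsilon^{k+2})$. With $\alpha=\alpha_0$ and with $\hat a$ in place of $a$, the bounds* (3) *hold with remainders $\mathcal O(\epsilon^{k+1})$.*

*Proof.* (i) We have $\epsilon_\alpha(a)=\epsilon$, so the bounds follow on dividing (1) by $\epsilon$ and applying Lemma 2. Moreover, $0<1-a\le\mathbb E[|\Delta|]=\mathcal O(\epsilon^k)$. Expanding $\Phi^{-1}$ about $1/2$ gives $z=\sqrt{\pi/2}\,(1-a)+\mathcal O((1-a)^3)$, and hence

$$
\alpha_\epsilon=\pi\left(\frac{1-a}{\epsilon^k}\right)^2\big(1+\mathcal O(\epsilon^{2k})\big), \tag{4}
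$$

which is bounded.

(ii) Write $x^-=\max(0,-x)$. Since $|1-A-\Delta^-|\le\Delta^2/2$ and $2k\ge k+2$, Lemma 2 gives

$$
1-a=\epsilon^k\,\mathbb E[D^-]+\mathcal O(\epsilon^{k+2})
=\tfrac12\epsilon^k\,\mathbb E[|D|]+\mathcal O(\epsilon^{k+2}).
$$

By (4), $\alpha_\epsilon=\alpha_0+\mathcal O(\epsilon^2)$. Thus $\epsilon_{\alpha_0}(a)=\epsilon\,(\alpha_\epsilon/\alpha_0)^{1/(2k)}=\epsilon\,(1+\mathcal O(\epsilon^2))$, and the bounds follow from (i).

(iii) We have $a=2\Phi(-\sqrt{\alpha_\epsilon/2}\,\epsilon^k)$ exactly, so (ii) gives $a-\hat a=\mathcal O(\epsilon^{k+2})$. Also $\epsilon_{\alpha_0}(\hat a)=\epsilon$, and both $1/a$ and $U(a)$ are smooth near $a=1$. Substitute into (i). ∎

Part (iii) also recovers BBG's approximation of the acceptance probability, their Theorem 8, with remainder $\mathcal O(\epsilon^{k+2})$ in place of $\mathcal O(\epsilon^k)$.

With $\alpha$ fixed, the two bounds are a common multiple of $z^{-1/k}/a$ and $z^{-1/k}U(a)$, so their minimizers depend only on $k$. For $k=2$ these are the values $a\approx0.651$ and $a\approx0.801$ on which BBG base their criterion.

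## 4. Limitations of the Bounds

This section is not used in the proof of Theorem 3. It explains our reading of the original statement and the range in which the criterion applies. The proofs are in Appendix A.

First, stability cannot be understood as a condition on the topology of the level sets alone. Some integrability, such as (H1), is necessary.

**Proposition 4.** *For every even $k\ge2$, the Hamiltonian $(q^2+p^2)/2$ has a symmetric symplectic integrator of order $k$ with the following properties. Its modified Hamiltonian is exactly conserved and has level sets diffeomorphic to those of $H$, yet $c=\infty$ for $\tau=\pi/2$ and every step size.*

Second, the exact acceptance probability, additive remainders and a constant $\alpha$ cannot all be kept together. Each part of Theorem 3 keeps two of the three.

**Proposition 5.** *For the Hamiltonian $(q^2+p^2)/2$, the leapfrog integrator and $\tau=\pi/2$, both* (H1) *and* (H2) *hold with $s=0$. No $\alpha$ independent of $\epsilon$ satisfies* (3)*, and the relative error in Theorem 3(ii) cannot be reduced to $o(\epsilon^2)$.*

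Third, (3) describes a limit in which $a\to1$. Applying (2) to the Gaussian $Z$ of Lemma 1 gives $U(a)=1/a+\mathcal O(z^2)$. Under (H1), therefore,

$$
\frac1a,\quad \epsilon c,\quad \mathbb E[1/A],\quad U(a)
\quad\text{all agree up to }\mathcal O(\epsilon^{2k}). \tag{5}
$$

However it is proved, (3) cannot by itself single out the value $0.801$. The particular form of $U$ matters when $\Delta$ is of order one and nearly Gaussian. That regime can be reached through BBG's approximation of smooth expectations, their Theorem 7, which also has a short proof.

**Proposition 6.** *Assume* (H1)*, and let $\sigma^2=\mathbb E[\Delta^2]$ and $Y\sim\mathcal N(-\sigma^2/2,\sigma^2)$. If $f\in C^4(\mathbb R)$ and $f^{(4)}$ grows at most exponentially, then*

$$
\mathbb E[f(\Delta)]=\mathbb E[f(Y)]+\mathcal O(\epsilon^{4k}).
$$

Since $4k\ge2k+4$, this remainder is at least as small as theirs.

**Corollary 7.** *Assume* (H1)*,* (H2) *and $\alpha_0>0$. Run the algorithm on $d$ independent copies of the system, with $d\to\infty$ and $d\epsilon^{2k}\to\ell\in(0,\infty)$. Then*

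$$
a\to a_\infty=2\Phi\Big(-\tfrac12\sqrt{\ell\,\mathbb E[D^2]}\Big),\qquad \mathbb E[1/A]\to U(a_\infty).
$$

*Every limit point of $\epsilon c$ lies in $[1/a_\infty,\,U(a_\infty)]$, and $\epsilon_\alpha(a)/\epsilon\to1$ for $\alpha=d\,\mathbb E[D^2]/2$.*

This is the high-dimensional limit of Beskos et al. (2013), also discussed by BBG. In it the acceptance probability can take any value in $(0,1)$.

## 5. Conclusions and Future Work

The cost bounds follow from convexity and the estimate $\mathbb E[\Delta^2e^{|\Delta|}]=\mathcal O(\epsilon^{2k})$. Geometry enters only through preservation of volume and near conservation of energy.

For a fixed target the scale $\alpha$ is set by the mean absolute error, while for large products it is set by the variance. A natural next question is which dependent targets keep $\mathbb E[1/A]$ close to $U(a)$ when $a$ stays away from one.

## A. Proofs

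Here we collect the supplementary calculations. We omit additive normalizing constants in Hamiltonians, and $K$ denotes a constant that may change from line to line.

We twice use the known symmetry

$$
\mathbb E[h(\Delta)e^\Delta]=\mathbb E[h(-\Delta)]\qquad(h\ge0); \tag{6}
$$

see Vogrinc and Kendall (2021, Proposition 3). To verify it, write the left side as $\int h(\Delta)e^{-H\circ\Psi_\epsilon}\,\Omega$, change variables by $\Psi_\epsilon$, and use $\Delta\circ\Psi_\epsilon=-\Delta$.

### A.1 Verifying the Hypothesis for the Leapfrog Integrator

Let $H=|p|^2/2+V(q)$ on $\mathbb R^{2n}$, where $V\in C^3$ has bounded second and third derivatives. We show that (H1) holds with $k=2$ and $\widetilde H=H$, so that $g=0$ and $s=-\Delta$. The estimates are standard; see Chen et al. (2023) for much finer ones.

One step sets

$$
v=p-\tfrac\epsilon2\nabla V(q),\qquad q'=q+\epsilon v,\qquad p'=v-\tfrac\epsilon2\nabla V(q').
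$$

It changes $H$ by

$$
\Big[V(q')-V(q)-\tfrac\epsilon2\,v\cdot\big(\nabla V(q)+\nabla V(q')\big)\Big]
+\tfrac{\epsilon^2}{8}\Big(|\nabla V(q')|^2-|\nabla V(q)|^2\Big).
$$

Let $u=|p|+|\nabla V(q)|$ and $\epsilon\le1$. The bracket is a trapezoidal-rule error, of size at most $K\min(\epsilon^3u^3,\epsilon^2u^2)$. The other term has size at most $K\epsilon^3u^2$. Each step multiplies $u$ by at most $1+K\epsilon$, so summing over $\tau/\epsilon$ steps gives, in terms of the initial $u$,

$$
|\Delta|\le K\epsilon^2(u^2+u^3)\qquad\text{and}\qquad|\Delta|\le K\epsilon u^2 .
$$

These imply (H1) if $u$ has Gaussian tails. The momentum is Gaussian, and the gradient is handled by a known argument (see Negrea, 2022). Integrating

$$
e^{-V(q-y)}\ge e^{-V(q)+y\cdot\nabla V(q)-K|y|^2}
$$

over $q$ gives $\mathbb E[e^{y\cdot\nabla V}]\le e^{K|y|^2}$ for every $y$, as required.

### A.2 Constructing the Counterexamples

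*Proof of Proposition 4.* Let $\psi(q)=q+\epsilon^kq^3$. The map $\Theta(q,p)=(\psi(q),\,p/\psi'(q))$ is a symplectic diffeomorphism that commutes with momentum reversal. Put $\widetilde H=H\circ\Theta$, so that locally uniformly

$$
\widetilde H=H+\epsilon^k(q^4-3q^2p^2)+\mathcal O(\epsilon^{2k}).
$$

Take the time-$\epsilon$ flow of $\widetilde H$ as the integrator. It is symmetric, symplectic and of order $k$, and it conserves $\widetilde H$. The map $\Theta$ carries the level sets of $\widetilde H$ to those of $H$.

Under $\Theta$ the flow for time $\pi/2$ becomes a quarter turn. The proposal $(q',p')$ therefore satisfies $|p'|=\psi'(q')\,|\psi(q)|\ge|\psi(q)|$. Hence

$$
A\le e^{\Delta/2}\le e^{(q^2+p^2-\psi(q)^2)/4},
\qquad
\mathbb E[A\mid q]\le\sqrt2\,e^{(q^2-\psi(q)^2)/4}.
$$

Since $\psi^2$ has degree six, $1/\mathbb E[A\mid q]$ is not integrable against the Gaussian target. ∎

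*Proof of Proposition 5.* Put $\chi=\sqrt{1-\epsilon^2/4}$ and $\theta=2\arcsin(\epsilon/2)$. The $L$ leapfrog steps act by the matrix

$$
S=\begin{pmatrix}\cos L\theta&\chi^{-1}\sin L\theta\\-\chi\sin L\theta&\cos L\theta\end{pmatrix},
\qquad L\theta=\frac\pi2+\mathcal O(\epsilon^2).
$$

They conserve $\widetilde H=H-\epsilon^2q^2/8$. With $G=-q^2/8$, both $g$ and $G\circ\Psi_\epsilon-G\circ\Psi_0$ are quadratic forms with coefficients $\mathcal O(\epsilon^2)$, which gives (H1) and (H2).

The acceptance rate is known from Calvo et al. (2021), and we rederive it. The singular values $\lambda>1$ and $\lambda^{-1}$ of $S$ satisfy

$$
\lambda-\lambda^{-1}=\sqrt{\operatorname{tr}(S^{\mathsf T}S)-2}=\frac{\epsilon^2|\sin L\theta|}{4\chi}.
$$

In suitable orthonormal coordinates, $2\Delta=(1-\lambda^2)x^2+(1-\lambda^{-2})y^2$. By (6),

$$
a=2\,\mathbb P(\Delta>0)=2\,\mathbb P(|y|>\lambda|x|)=\frac4\pi\arctan\lambda^{-1},
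$$

and so

$$
1-a=\frac2\pi\arctan\frac{\lambda-\lambda^{-1}}2
=\frac{\epsilon^2}{4\pi}\Big(1+\frac{\epsilon^2}8+\mathcal O(\epsilon^4)\Big).
$$

Equation (4) gives $\alpha_\epsilon=\alpha_0\big(1+\epsilon^2/4+\mathcal O(\epsilon^4)\big)$ with $\alpha_0=1/(16\pi)$.

For any constant $\alpha>0$ we have $1/\epsilon_\alpha(a)=\epsilon^{-1}(\alpha/\alpha_\epsilon)^{1/4}$. By (5), the lower bound in (3) fails by order $1/\epsilon$ when $\alpha>\alpha_0$, and the upper bound fails by that order when $\alpha<\alpha_0$. When $\alpha=\alpha_0$,

$$
c-\frac{U(a)}{\epsilon_{\alpha_0}(a)}=\frac{\epsilon}{16}+\mathcal O(\epsilon^3).
$$

This excess is not $\mathcal O(\epsilon^2)$, and relative to $c$ it has exact order $\epsilon^2$. ∎

### A.3 Approximating Smooth Expectations

*Proof of Proposition 6.* The density $\rho$ of $Y$ satisfies $e^x\rho(x)=\rho(-x)$, so (6) holds for $Y$ as well as for $\Delta$. Taking $h=1$ and $h=x^2$ shows that $e^x-1$ and $x^2(e^x-1)$ have mean zero under both laws.

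The functions $1$, $e^x-1$, $x^2$ and $x^2(e^x-1)$ vanish at the origin to orders $0,1,2,3$. By Taylor's theorem there are constants $b_i$ such that

$$
f(x)=b_0+b_1(e^x-1)+b_2x^2+b_3x^2(e^x-1)+r(x),
\qquad |r(x)|\le Kx^4e^{K|x|}.
$$

By Lemma 2, $\sigma=\mathcal O(\epsilon^k)$, and both $\mathbb E[r(\Delta)]$ and $\mathbb E[r(Y)]$ are $\mathcal O(\epsilon^{4k})$. The only other difference between $\mathbb E[f(Y)]$ and $\mathbb E[f(\Delta)]$ is

$$
b_2\big(\mathbb E[Y^2]-\mathbb E[\Delta^2]\big)=b_2\sigma^4/4=\mathcal O(\epsilon^{4k}).\qquad∎
$$

*Proof of Corollary 7.* Lemma 2 gives $d\sigma^2\to w:=\ell\,\mathbb E[D^2]$. By Proposition 6 with $f(x)=e^{tx}$, the total error has moment generating function

$$
\Big(e^{t(t-1)\sigma^2/2}+\mathcal O(d^{-2})\Big)^d\longrightarrow e^{t(t-1)w/2}
\qquad(t\in\mathbb R).
$$

It therefore converges in law to $\mathcal N(-w/2,w)$. The case $t=-2$ shows that $1/A$ is uniformly integrable. The Gaussian integrals in Lemma 1, with $4z^2=w$, now give both limits, and (1) gives the bounds on $\epsilon c$. Finally,

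$$
\left(\frac{\epsilon_\alpha(a)}{\epsilon}\right)^{2k}=\frac{4z^2}{d\epsilon^{2k}\,\mathbb E[D^2]}\longrightarrow1 .\qquad∎
$$
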